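# Inapproximability of High-Multiplicity Hypercube Packing in Unbounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Packing $d$-dimensional cubes into the fewest unit cubes has an asymptotic approximation scheme for every fixed $d$. We show that fixing $d$ is essential when the number of cubes of each size is written in binary. We prove two results. First, for every graph there is a list of high-dimensional cubes whose optimum equals, up to scaling and an arbitrarily small relative error, the fractional chromatic number of the graph. Second, when $d$ is part of the input and multiplicities are binary, no polynomial time algorithm has a constant asymptotic ratio unless $P=NP$. Under the Exponential Time Hypothesis, none has ratio $d^{c/(\log\log d)^3}$, for some constant $c>0$. These bounds allow an additive term $2^{\mathrm{poly}(d)}$, and should be compared with the achievable ratio $O(d/\log d)$.

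## 1 Introduction

One dimensional bin packing has an asymptotic approximation scheme, due to Fernandez de la Vega and Lueker [12]. Correa and Kenyon [4], and independently Bansal and Sviridenko [2], extended this to cubes (see also [1]). The algorithm of [4] packs a list $I$ of $d$-dimensional cubes into at most $(1+\epsilon)\mathrm{OPT}(I)+1$ unit cubes, in polynomial time for fixed $d$ and $\epsilon$. Since this guarantee does not involve $d$, one may ask whether the running time can be made polynomial in $d$ as well.

For general boxes much is known. There is no asymptotic scheme in the plane unless $P=NP$ [2]. When $d$ is part of the input, Ray and Sandeep [21] exclude the ratio $d^{1-\epsilon}$ unless $NP=ZPP$. Their reduction writes a row of an adjacency matrix into the $d$ sides of a box, which cannot be done with a cube. The negative results known for offline cube packing are of a weaker kind. Deciding whether squares fit in one bin is NP-hard [18], and already for $d=1$ it is NP-hard to achieve a constant additive error [20], or even $o(\log^*\mathrm{OPT})$ [5]. To our knowledge, no asymptotic ratio larger than 1 has been excluded for cubes.

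We show that cubes can simulate any graph. Let $S_1,\dots,S_m$ be subsets of size at most $r$ of a set $U$, where $|U|\ge 2$, and let $1\le\tau\le r\le |U|$ be integers. The *overlap graph* of this system has vertices $1,\dots,m$, and distinct $u,v$ are adjacent when $|S_u\cap S_v|\ge\tau$. Every graph is an overlap graph: take $\tau=1$ and let $S_v$ be the set of edges at $v$. We write $\chi_f$ for the fractional chromatic number. Our first result is the following.

**THEOREM 1.1.** *Let $H$ be an overlap graph as above and let $0<\epsilon\le1$. There are an integer $d_0=(m/\epsilon)^{O(1)}|U|^{O(r)}$ and rationals $s_1,\dots,s_m\in(0,1]$, computable from the set system in time polynomial in $d_0$, with the following property. For all integers $d\ge d_0$ and $B\ge1$, the list $I$ containing $B\lfloor 1/s_v\rfloor^d$ cubes of dimension $d$ and side $s_v$, for each $v$, satisfies*

$$(1-\epsilon)\,B\,\chi_f(H)\ \le\ \mathrm{OPT}(I)\ \le\ (1+\epsilon)\,B\,\chi_f(H)+m.$$

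To discuss algorithms we must fix an encoding. Cubes of side larger than $1/2$ need separate bins, and any $2^d$ of the other cubes fit in one bin. Hence $\mathrm{OPT}+1$ is trivial for lists of at most $2^d$ cubes, and every interesting list is exponentially long in $d$. We therefore use the standard *high-multiplicity* encoding: $d$ is written in unary, and each side length is followed by its multiplicity in binary. We ask an algorithm only for a number $A(I)$, not for a packing. It has *asymptotic ratio* $\rho(d)$ if, for some constant $c_0$ and all $I$,

$$\mathrm{OPT}(I)\ \le\ A(I)\ \le\ \rho(d)\,\mathrm{OPT}(I)+2^{d^{c_0}}.$$

Our second result bounds this ratio from below.

**THEOREM 1.2.** *For cube packing in the high-multiplicity encoding, with $d$ part of the input, no polynomial time algorithm has asymptotic ratio*

*(i) $O(1)$, unless $P=NP$;*

*(ii) $2^{(\log d)^{1-\epsilon}}$, for any fixed $\epsilon\in(0,1)$, unless $NP\subseteq \mathrm{DTIME}(2^{\mathrm{polylog}\,n})$;*

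*(iii) $d^{c/(\log\log d)^3}$, for some absolute constant $c>0$, unless the Exponential Time Hypothesis (ETH) fails.*

In the same encoding, known methods give ratio $O(d/\log d)$ in general, and $1+\epsilon$ for fixed $d$ (Observations 2.1 and 2.2). The hardness thus requires a growing dimension. The theorem makes no claim about lists that are written out cube by cube.

Section 2 contains the proof of Theorem 1.1. Vertex $v$ is represented by cubes of side slightly less than $1/k_v$, and adjacency is encoded in the greatest common divisors of the integers $k_v$. If these divisors are small, almost a full bin's worth of each size fits into a single bin. That many sizes can share a bin in this way was discovered by Kohayakawa, Miyazawa and Wakabayashi [16], building on Epstein and van Stee [7], in the study of online algorithms. Like them, we shift grids of cubes and delete a few. The main new step is the converse, which must hold for arbitrary packings: if the divisor is large, the two sizes compete for volume.

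Section 3 contains the proof of Theorem 1.2. Since $d_0$ is exponential in $r$, we need $\chi_f$ to be hard to approximate on overlap graphs within a factor almost exponential in $r$. We obtain $2^{\Omega(r/\log^2r)}$. We start from the consistency graph of a proof system [8] that has many evenly spread proofs [9, 10]. As in the set packing reduction of Hazan, Safra and Schwartz [13], we enforce consistency by a disperser. Ours consists of translates of a Reed–Solomon code. It exploits the fact, used for another purpose by Dumer, Micciancio and Sudan [6], that a good code can have many words in a ball whose radius is below its minimum distance.

Section 4 treats the knapsack version and lists open questions.

## 2 Hypercube Packings from Graphs

**2.1 Definitions and Preliminaries.** Cubes are packed parallel to the axes. We regard cubes and intervals as open sets, so the cubes of a packing are disjoint. Logarithms written $\log$ are binary.

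The number $\chi_f(H)$ is the least total weight that can be put on independent sets so that each vertex is covered with weight at least 1. Some optimal solution uses at most $m$ sets. By duality, $\chi_f(H)$ is also the maximum of $\sum_v\lambda_v$ over all *fractional cliques*, that is, vectors $\lambda\ge0$ whose sum on every independent set is at most 1. In particular $\chi_f(H)\ge m/\alpha(H)$, where $\alpha$ is the independence number.

We need a variant of the product bound of Fekete and Schepers [11] in which weights depend on position.

**LEMMA 2.1.** *Let $w\ge0$ be a weight function on a family of intervals such that every pairwise disjoint subfamily has weight at most 1. For any finite set of disjoint boxes $X_1\times\dots\times X_d$ with sides in the family, the products $w(X_1)\cdots w(X_d)$ sum to at most 1.*

*Proof.* Keep only the intervals that occur, and choose a point between every two consecutive endpoints. The incidence matrix of points and intervals has the consecutive ones property, so it is totally unimodular. By linear programming duality there is a measure $\mu$ on the points, of total mass at most 1, with $\mu(X)\ge w(X)$ for every interval $X$. Apply the product measure $\mu^d$ to the disjoint boxes. ∎

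The next two observations adapt known algorithms to our encoding. They are not used in the proofs.

**OBSERVATION 2.1.** *The ratio $O(d/\log d)$ of [7] is achievable in polynomial time. Let $d\ge2$ and $k_0=\lceil 2d/\ln d\rceil+1$. For $k<k_0$, a bin holds any $k^d$ cubes with sides in $(1/(k+1),1/k]$ and never more, so this class can be packed separately into at most $\mathrm{OPT}$ bins. By Meir and Moser [19], cubes of side at most $x\le 1/2$ and total volume at most $x^d+(1-x)^d$ fit in one bin. For $x=1/k_0$ we have $(1-x)^d\ge d^{-1/2}$. Hence the remaining cubes, of total volume $V\le\mathrm{OPT}$, fit in $\lceil\sqrt d\,V\rceil$ bins.*

**OBSERVATION 2.2.** *For fixed $d$ and $\epsilon$, the scheme of [4] also gives asymptotic ratio $1+\epsilon$ with binary multiplicities. Its grouping step leaves $O(1)$ large sizes and $O(1)$ bin types, so the rounded large cubes can be packed optimally by Lenstra's algorithm [17]. Its analysis bounds the final number of bins in terms of this optimum and the volumes of the large, medium and small cubes. It suffices to output that bound.*

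**2.2 Choosing the Sides.** We use a consequence of Ingham's theorem [14]: there is an integer $x_0\ge8$ such that $(x,x+x^{2/3}]$ contains a prime for every real $x\ge x_0$. Define

$$P=x_0|U|^6,\qquad Q=3P^r,\qquad g=3P^{\tau-1},\qquad M=\lceil 100mQ/\epsilon\rceil,$$

$$K=M^{12},\qquad D=M^9,\qquad \sigma=g/K^2,\qquad d_0=m^2K^5.$$

Note that $g\le Q$ and that $d_0$ has the size claimed in Theorem 1.1.

**LEMMA 2.2.** *In time polynomial in $K$ one can find integers $k_1,\dots,k_m\in[K,2K]$ such that:*

*(a) $D\le|k_u-k_v|\le 2mD$ for $u\ne v$;*

*(b) $\sigma<1/\mathrm{lcm}(k_u,k_v)$ if and only if $u$ and $v$ are equal or adjacent.*

*Proof.* The interval $[P,(1+1/r)P]$ contains at least $\lfloor P/(r(2P)^{2/3})\rfloor\ge|U|$ primes. Assign distinct such primes to the elements of $U$, and let $q_v$ be the product of the primes of $S_v$. Since $(1+1/r)^r<3$, we have $q_v\le Q$. For distinct $u,v$, the number $\gcd(q_u,q_v)$ is at most $g$ if they are nonadjacent, and at least $P^\tau>4g$ if they are adjacent.

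Next choose a prime $c_v$ such that

$$k_v:=q_vc_v\in[K+2vD,\ K+(2v+1)D].$$

The range available for $c_v$ lies in $[x_0,2K]$ and has length at least $D/Q\ge2M^8\ge(2K)^{2/3}$, so such a prime exists. This gives (a).

We have $c_v\ge K/Q>\max(Q,2mD)$. Thus $c_v$ divides no $q_u$. Also $c_u\ne c_v$ for $u\ne v$, since otherwise $c_v$ would divide $k_u-k_v$, contradicting (a). Therefore, for $u\ne v$,

$$\frac1{\mathrm{lcm}(k_u,k_v)}=\frac{\gcd(q_u,q_v)}{k_uk_v}.$$

This is at most $g/K^2=\sigma$ for nonadjacent vertices, and larger than $4g/(2K)^2=\sigma$ for adjacent ones. Finally $\sigma k_v\le 2Q/K<1$. All primes can be found by exhaustive search. ∎

Set $s_v=1/((1+\sigma)k_v)$. As $\sigma k_v<1$, we have $\lfloor1/s_v\rfloor=k_v$. For the rest of this section we rescale, so that the bin is $[0,1+\sigma]^d$ and a *$v$-cube* has side $1/k_v$. The *density* $\delta_v$ of a bin is the number of its $v$-cubes divided by $k_v^d$.

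**2.3 Packing an Independent Set.** Nonadjacent sizes can share a bin at almost no cost.

**LEMMA 2.3.** *If $d\ge d_0$ and $J$ is independent in $H$, some packing of one bin has $\delta_v\ge1-\epsilon/2$ for all $v\in J$.*

*Proof.* Give each pair $u<v$ in $J$ its own block of $b=K^5$ coordinates. For each $v\in J$, start from the tiling of $[0,1]^d$ by $v$-cubes, indexed by $z\in\{1,\dots,k_v\}^d$. Translate this tiling by $\sigma$ in every coordinate that belongs to the block of a pair $u<v$. Cubes of the same size remain disjoint and stay in the bin.

Fix a pair $u<v$ and let $L=\mathrm{lcm}(k_u,k_v)\le 4K^2$. By Bézout's identity and Lemma 2.2(b), there are integers $1\le i\le k_u$ and $0\le j<k_v$ with

$$\frac i{k_u}-\frac j{k_v}=\frac1L\le\sigma.$$

Let $\theta$ be the midpoint of these two fractions. Delete the $u$-cube $z$ if at most $\theta b$ coordinates $c$ of the block have $z_c\le i$. Delete the $v$-cube $z'$ if more than $\theta b$ coordinates of the block have $z'_c\le j$.

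For a surviving $u$-cube $z$ and a surviving $v$-cube $z'$, some coordinate of the block has $z_c\le i$ and $z'_c>j$. In that coordinate the first cube ends by $i/k_u$, and the second begins no earlier than $j/k_v+\sigma\ge i/k_u$. So they are disjoint.

By Hoeffding's inequality, the pair deletes at most a fraction $\exp(-b/(2L^2))\le\exp(-K/32)$ of either tiling. Over all pairs, a tiling loses at most a fraction $m\exp(-K/32)\le\epsilon/2$. ∎

**2.4 Counting Critical Intervals.** We now turn to arbitrary packings, starting with one coordinate. Let

$$W_u=\bigcup_{j\in\mathbb Z}\,[\,j/k_u,\ j/k_u+\sigma\,].$$

A *$v$-interval* is a subinterval of $[0,1+\sigma]$ of length $1/k_v$. If its right end is $y$, we call it

- *aligned*, if $y\in W_v$;
- *critical*, if $y\notin W_v$ but $y\in W_u$ for some $u\neq v$;
- *free*, otherwise.

Put $\Lambda=6m^2D$.

**LEMMA 2.4.** *A family of disjoint $v$-intervals has $k_v-e$ members for some integer $e\ge0$, and at most $\Lambda e$ of them are critical.*

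*Proof.* Write $k=k_v$. Since $k\sigma<1$, there are at most $k$ members. Let $y_1<\dots<y_{k-e}$ be their right ends, and let $\omega_i=y_i-i/k$ be the uncovered length to the left of $y_i$. Then

$$0\le\omega_1\le\dots\le\omega_{k-e}\le\sigma+e/k.$$

If $e=0$, all members are aligned. So assume $e\ge1$, in which case every $\omega_i$ is at most $2e/k$.

Fix $u\ne v$ and put $\Delta=k_u-k$. List the indices $i$ with $y_i\in W_u$ in increasing order. For two successive indices $i<i'$ of this list, the number

$$k_u(y_{i'}-y_i)=(i'-i)+\frac{(i'-i)\Delta}{k}+k_u(\omega_{i'}-\omega_i)$$

is within $k_u\sigma$ of an integer. There are two kinds of successive pairs.

(i) *Pairs with $(i'-i)|\Delta|/k>1/2$.* The differences $i'-i$ sum to at most $k$, so there are at most $2|\Delta|\le4mD$ such pairs.

(ii) *The other pairs.* Here $(i'-i)\Delta/k$ is at distance at least $D/k$ from every integer. As $kk_u\sigma\le4Q\le D/2$, we get

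$$k_u(\omega_{i'}-\omega_i)\ \ge\ D/k-k_u\sigma\ \ge\ D/(2k).$$

The left sides sum to at most $2ek_u/k$. So there are at most $4ek_u/D\le8eM^3\le eD$ such pairs.

The list therefore has at most $1+4mD+eD\le6mDe$ entries. Summing over $u$ proves the lemma. ∎

**2.5 The Analysis of an Arbitrary Bin.**

**LEMMA 2.5.** *In any dimension, every packing of one bin satisfies $\sum_v\lambda_v\delta_v\le1+\epsilon$ for every fractional clique $\lambda$.*

*Proof.* We replace each $v$-interval $X$, with right end $y$, by an interval $X^*$:

- If $X$ is aligned, with $y\in[j/k_v,j/k_v+\sigma]$, slide it left until its right end is $j/k_v$.
- If $X$ is critical, shorten it by $\sigma$ at its right end.
- If $X$ is free, leave it unchanged.

In the first case $1\le j\le k_v$, because $\sigma<1/k_v$. In the other cases $y<1$, because $[1,1+\sigma]\subseteq W_v$. So $X^*\subseteq[0,1]$ always.

Let $u$ and $v$ be equal or adjacent, and let a $u$-interval $X$, with right end $y$, lie entirely to the left of a $v$-interval $Y$. We claim that $X^*$ lies entirely to the left of $Y^*$. Right ends never increase, and only aligned intervals change their left end. So we may assume that $Y$ is aligned, that $Y^*$ begins at $j/k_v$, and that

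$$j/k_v<y\le j/k_v+\sigma.$$

Then $y\in W_v$, so $X$ is not free. If $X$ is critical, $X^*$ ends at $y-\sigma\le j/k_v$. If $X$ is aligned, $X^*$ ends at some $i/k_u\le j/k_v+\sigma$. Both fractions are multiples of $1/\mathrm{lcm}(k_u,k_v)>\sigma$, hence $i/k_u\le j/k_v$. This proves the claim.

Apply the replacement to every side of every cube. Two disjoint cubes are separated in some coordinate. By the claim, cubes of equal or adjacent vertices become disjoint boxes in $[0,1]^d$. Let $\beta_v$ be the total volume of the boxes obtained from $v$-cubes. The boxes covering any given point come from distinct vertices that form an independent set. Integrating over $[0,1]^d$ gives

$$\sum_v\lambda_v\beta_v\le1.$$

It remains to bound the volume lost. Fix $v$, and let $b(C)$ be the number of critical sides of a $v$-cube $C$. Give critical $v$-intervals weight $(1+1/\Lambda)/k_v$ and all other $v$-intervals weight $1/k_v$. By Lemma 2.4, a disjoint family has weight at most $((k_v-e)+e)/k_v=1$. Lemma 2.1 then yields

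$$\sum_C k_v^{-d}\,\frac{b(C)}{\Lambda}\ \le\ \sum_Ck_v^{-d}\Big(1+\frac1\Lambda\Big)^{b(C)}\ \le\ 1,$$

where the sums run over the $v$-cubes in the bin. The box obtained from $C$ has volume $k_v^{-d}(1-k_v\sigma)^{b(C)}\ge k_v^{-d}(1-k_v\sigma\, b(C))$. Therefore

$$\delta_v-\beta_v\ \le\ k_v\sigma\Lambda\ \le\ 12m^2Q/M^3\ \le\ \epsilon/m.$$

Since every $\lambda_v$ is at most 1, the lemma follows. ∎

*Proof of Theorem 1.1.* In any packing of $I$, the densities $\delta_v$ of the bins sum to $B$ for each $v$. Summing Lemma 2.5 over the bins, with an optimal $\lambda$, gives $B\chi_f(H)\le(1+\epsilon)\mathrm{OPT}(I)$. This implies the lower bound.

For the upper bound, take an optimal fractional coloring $(x_J)$ using at most $m$ independent sets. For each of them open $\lceil(1+\epsilon)Bx_J\rceil$ bins, arranged as in Lemma 2.3. Since $(1+\epsilon)(1-\epsilon/2)\ge1$, there is room for every cube. ∎

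## 3 Coloring Overlap Graphs

We now construct overlap graphs with $r=O(\ell\log^2\ell)$ on which $\chi_f$ is hard to approximate within $2^{\Omega(\ell)}$.

**3.1 The Reduction.**

**Input.** We are given a 5-regular graph $G$ on $n$ vertices and an integer $\ell\ge2$. Order the two ends of each edge and the five edges at each vertex.

A *test* $\pi$ is a sequence of $\ell$ edges, each with one marked end. There are $(5n)^\ell$ tests. A test has two *questions*: $x_1$, the sequence of edges, and $x_2$, the sequence of marked ends.

An *answer* $a$ to a test assigns, in each of the $\ell$ positions, two different colors from $\{1,2,3\}$ to the ends of the edge. We write $a_1\in\Sigma_1$ for this sequence of ordered pairs, and $a_2\in\Sigma_2$ for the sequence of colors of the marked ends. Thus $|\Sigma_1|=6^\ell$ and $|\Sigma_2|=3^\ell$. Two answered tests $(\pi,a)$ and $(\pi',a')$ are *inconsistent* if $x_i=x'_i$ and $a_i\ne a'_i$ for some $i\in\{1,2\}$, and *consistent* otherwise.

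We use the following known result. Its first part is Proposition 15 of Feige, Halldórsson, Kortsarz and Srinivasan [9]. Its second part is Raz's parallel repetition theorem [22] for the edge–vertex game, as in [3, Corollary 2.3]. Indeed, a pairwise consistent set has at most one answer per test, and it extends to a strategy that wins all these tests.

**THEOREM 3.1** ([9, 22]). *There are constants $\gamma_0,\gamma\in(0,1)$ with the following properties. It is NP-hard to distinguish 3-colorable 5-regular graphs (yes-instances) from 5-regular graphs in which every 3-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic (no-instances). For a no-instance and any $\ell$, every pairwise consistent set of answered tests has at most $2^{-\gamma\ell}(5n)^\ell$ members.*

**Parameters.** Let $h$ be the least positive integer with $2^h\ge2^{27}h^2\ell$, so that $27<h=O(\log\ell)$. Put

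$$\kappa=20h\ell,\qquad t=2^{20}h\kappa,\qquad r=2t,\qquad\tau=\kappa+\ell.$$

Choose primes $p\in(2t,4t]$ and $p'\in[3nt,6nt]$. Note that $p\le2^h$. Let $Z_1=\{1,\dots,t\}$ and $Z_2=\{t+1,\dots,2t\}$, viewed as subsets of either prime field. Let $V_j$ be the space of polynomials over $\mathbb F_p$ of degree less than $j$, let $V_j^*$ be its dual, and let $\zeta\in\mathbb C$ be a primitive $p$th root of unity.

**Choosing the Shifts.** Let $Z$ be $Z_1$ or $Z_2$, and write $\langle\psi,w\rangle=\sum_{z\in Z}\psi(z)w(z)$. Call a vector of $\mathbb F_p^Z$ *light* if it has at most $\kappa/2$ nonzero entries, and *heavy* otherwise.

Let $T\subseteq Z$ have size $j$. By interpolation, each $\phi\in V_j^*$ has a unique representation $\phi(f)=\langle\phi_T,f\rangle$ with $\phi_T\in\mathbb F_p^Z$ supported in $T$. For $w\in\mathbb F_p^Z$ define

$$R_{j,\phi}(w)=\mathbb E_T\Big[\mathbf 1\{\phi_T\text{ is heavy}\}\ \zeta^{\langle\phi_T,w\rangle}\Big],$$

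where $T$ is a uniformly random $j$-subset of $Z$. Call $w$ *good* if $|R_{j,\phi}(w)|\le2^{-\kappa}$ for all $\kappa\le j\le2\kappa$ and all $\phi\in V_j^*$. If $w$ is good, so is $-w$.

For $i=1,2$, greedily choose vectors $w^i_a\in\mathbb F_p^{Z_i}$, one for each $a\in\Sigma_i$, whose pairwise differences are good. Lemma 3.1 will show that this is possible.

**Tags and Names.** The *tag* of a test records, in each position, which of the two ends is marked and which of the five edges at that end is used. There are $10^\ell$ tags. A test is determined by its tag together with either one of its questions. Assign to the tags pairwise disjoint subsets of $V_\kappa$, each of size

$$N=\lfloor p^\kappa/10^\ell\rfloor\ \ge\ p^\kappa/20^\ell.$$

Number the edges of $G$, and separately its vertices, by distinct elements of $\mathbb F_{p'}$. The *name* $\hat x$ of a question $x$ is the polynomial over $\mathbb F_{p'}$ whose $\ell$ coefficients are the entries of $x$. Names of different questions of the same kind agree on fewer than $\ell$ points.

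**Output.** There is a vertex $(\pi,a,f)$ for each answered test $(\pi,a)$ and each polynomial $f$ in the subset assigned to the tag of $\pi$. Its set is

$$S_{(\pi,a,f)}=\Big\{\big(z,\ \hat x_i(z),\ f(z)+w^i_{a_i}(z)\big)\ :\ i\in\{1,2\},\ z\in Z_i\Big\}.$$

This is an $r$-subset of $U=\{1,\dots,2t\}\times\mathbb F_{p'}\times\mathbb F_p$. Let $H$ be the overlap graph with threshold $\tau$. It has $m=6^\ell(5n)^\ell N$ vertices.

**3.2 Analysis of the Running Time.** We have $r=O(\ell\log^2\ell)$, $|U|=(n\ell)^{O(1)}$ and $m=(n\ell)^{O(r)}$. The good vectors can be listed in time $p^{O(t)}$ by enumerating all $w$, $j$, $\phi$ and $T$; the comparisons involve only explicit algebraic numbers of degree less than $p$. The reduction is therefore deterministic and takes time $(n\ell)^{O(r)}$.

**3.3 Analysis of Correctness.**

**LEMMA 3.1.** *All but a fraction $2p^{-\kappa}<6^{-\ell}$ of the vectors of $\mathbb F_p^Z$ are good. Hence the greedy choice of the shifts succeeds.*

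*Proof.* Fix $j$ and $\phi$, and let $w$ be uniform. By orthogonality of characters, $\mathbb E_w|R_{j,\phi}(w)|^{2h}$ is the probability that, for independent random $j$-sets $T_1,\dots,T_{2h}$, all the $\phi_{T_i}$ are heavy and

$$\phi_{T_1}+\dots+\phi_{T_h}=\phi_{T_{h+1}}+\dots+\phi_{T_{2h}}.$$

Draw the elements of $T_1,\dots,T_{2h}$ one at a time. Call a draw a *repeat* if its element belongs to an earlier set. In the event above, the $2h$ supports have total size more than $h\kappa$, and no point lies in exactly one of them. A point lying in $\nu\ge2$ supports causes at least $\nu-1\ge\nu/2$ repeats. So there are at least $h\kappa/2$ repeats.

There are at most $4h\kappa$ draws. Given the past, each is a repeat with probability at most $4h\kappa/t=2^{-18}$. A union bound over the positions of the repeats gives

$$\mathbb E_w|R_{j,\phi}(w)|^{2h}\le2^{4h\kappa}\,2^{-9h\kappa}=2^{-5h\kappa}.$$

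By Markov's inequality, $|R_{j,\phi}(w)|>2^{-\kappa}$ has probability at most $2^{-3h\kappa}\le p^{-3\kappa}$. There are at most $2p^{2\kappa}$ pairs $(j,\phi)$, which proves the first statement. Each shift already chosen thus excludes less than a fraction $6^{-\ell}$ of the candidates for the next one. ∎

The next lemma is the disperser property. To prove it, we show that a normalized count of agreements on $j$ points is close to a polynomial in $j$ of low degree. This polynomial equals 1 at $j=0$, so it cannot be tiny at $\ell$ consecutive values of $j$.

**LEMMA 3.2.** *Let $w\in\mathbb F_p^Z$ be good, and let $X,Y\subseteq V_\kappa$ each have at least $2^{-8\ell}p^\kappa$ elements. Then there are $f\in X$ and $f'\in Y$ such that $f-f'$ agrees with $w$ on at least $\kappa+\ell$ points of $Z$.*

*Proof.* For $j\ge\kappa$ and $\phi\in V_j^*$, put $\Gamma(\phi)=\mathbb E_{f\in X,f'\in Y}\,\zeta^{\phi(f'-f)}$. This depends only on the restriction of $\phi$ to $V_\kappa$. Parseval's identity and the Cauchy–Schwarz inequality give

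$$\sum_{\phi\in V_j^*}|\Gamma(\phi)|\ \le\ \frac{p^j}{\sqrt{|X||Y|}}\ \le\ 2^{8\ell}p^{j-\kappa}.\tag{1}$$

Regard a vector $\psi\in\mathbb F_p^Z$ as the functional $\langle\psi,\cdot\rangle$. For $0\le i\le\kappa/2$ define

$$b_i=\sum_{\psi:\ |\mathrm{supp}\,\psi|=i}\Gamma(\psi)\,\zeta^{\langle\psi,w\rangle}.$$

Then $b_0=1$. Two light vectors differ in at most $\kappa$ entries, and any $\kappa$ point evaluations are linearly independent on $V_\kappa$. So distinct light vectors give distinct elements of $V_\kappa^*$, and (1) with $j=\kappa$ gives $\sum_i|b_i|\le2^{8\ell}$.

Suppose the lemma fails, and fix $j$ with $\kappa+\ell\le j<\kappa+2\ell$. For a $j$-set $T\subseteq Z$, let $w_T\in V_j$ interpolate $w$ on $T$. Then $w_T+f'-f\ne0$ for all $f\in X$ and $f'\in Y$. Since $\phi(w_T)=\langle\phi_T,w\rangle$, orthogonality gives

$$\mathbb E_T\sum_{\phi\in V_j^*}\Gamma(\phi)\,\zeta^{\langle\phi_T,w\rangle}=0.\tag{2}$$

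Put $\eta=2\kappa/t=2^{-19}/h$. The terms of (2) with $\phi_T$ heavy add up to $\sum_\phi\Gamma(\phi)R_{j,\phi}(w)$. By (1) and the goodness of $w$, this has modulus at most

$$2^{8\ell}p^{2\ell}2^{-\kappa}\ \le\ 2^{8\ell}2^{-18h\ell}\ \le\ (2^8\eta)^\ell.$$

For fixed $T$, the map $\phi\mapsto\phi_T$ is a bijection onto the vectors supported in $T$. A given $i$-set lies in $T$ with probability $(j)_i/(t)_i\le\eta^i$, where $(x)_i=x(x-1)\cdots(x-i+1)$. Hence the terms of (2) with $\phi_T$ light add up to $\sum_i b_i\,(j)_i/(t)_i$. The part of this sum with $i\ge\ell$ has modulus at most $(2^8\eta)^\ell$. It follows that the polynomial

$$F(x)=\sum_{i<\ell}b_i\frac{(x)_i}{(t)_i},$$

whose coefficients do not depend on $j$, satisfies

$$F(0)=1,\qquad |F(j)|\le2(2^8\eta)^\ell\quad\text{for }j=\kappa+\ell,\dots,\kappa+2\ell-1.$$

Since $F$ has degree less than $\ell$, we can recover $F(0)$ by Lagrange interpolation from these $\ell$ consecutive integers. They lie in $[1,2\kappa]$, so the absolute values of the interpolation coefficients sum to at most

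$$\sum_{i=0}^{\ell-1}\frac{(2\kappa)^{\ell-1}}{i!\,(\ell-1-i)!}=\frac{(4\kappa)^{\ell-1}}{(\ell-1)!}\le\frac{(4\kappa)^\ell}{\ell!}\le\Big(\frac{12\kappa}\ell\Big)^\ell\le(2^8h)^\ell.$$

Thus $1\le2(2^{16}h\eta)^\ell=2\cdot8^{-\ell}$, a contradiction. ∎

**LEMMA 3.3.** *If $G$ is a yes-instance, then $H$ is $6^\ell$-colorable.*

*Proof.* We first show that distinct vertices $(\pi,a,f)$ and $(\pi',a',f')$ with consistent answered tests are nonadjacent. If $x_i\ne x_i'$, the names ensure that $Z_i$ contributes fewer than $\ell$ common elements. So if the tests share no question, the two sets have fewer than $2\ell\le\tau$ common elements.

Suppose the tests share a question. Then $f\ne f'$: either $\pi\ne\pi'$ and the tags differ, or $\pi=\pi'$ and consistency gives $a=a'$. Whenever $x_i=x_i'$ we have $a_i=a_i'$, so a common element over $z\in Z_i$ requires $f(z)=f'(z)$. Fewer than $\kappa$ points satisfy this equation. At most one index $i$ has $x_i\ne x_i'$, so there are fewer than $\kappa+\ell=\tau$ common elements in total.

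Now fix a proper 3-coloring of $G$. For a sequence of $\ell$ permutations of the colors, answer every test by applying the $j$th permutation to this coloring in position $j$. The resulting answered tests are pairwise consistent, so their vertices form an independent set. Every answered test arises from exactly one of the $6^\ell$ sequences. (This covering argument also appears in [3, Theorem 2.4].) ∎

**LEMMA 3.4.** *If $G$ is a no-instance, then $\chi_f(H)\ge m/\alpha(H)\ge2^{\gamma\ell-1}6^\ell$.*

*Proof.* Let $J$ be independent. Call an answered test *popular* if $J$ contains at least $12^{-\ell}N$ of its $N$ vertices. Note that $12^{-\ell}N\ge240^{-\ell}p^\kappa\ge2^{-8\ell}p^\kappa$.

Suppose two popular answered tests are inconsistent, with $x_i=x_i'$ and $a_i\ne a_i'$. Let $X$ and $Y$ be the sets of polynomials that occur with them in $J$. Apply Lemma 3.2 to the good vector $w^i_{a_i'}-w^i_{a_i}$. We obtain $f\in X$ and $f'\in Y$ such that $f+w^i_{a_i}$ and $f'+w^i_{a_i'}$ agree on at least $\tau$ points of $Z_i$. The names are equal, so the corresponding two vertices of $J$ are adjacent, which is impossible.

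The popular answered tests are therefore pairwise consistent, and Theorem 3.1 gives

$$|J|\ \le\ 2^{-\gamma\ell}(5n)^\ell N+12^{-\ell}m\ =\ (2^{-\gamma\ell}+2^{-\ell})\frac m{6^\ell}\ \le\ 2^{1-\gamma\ell}\frac m{6^\ell}.\qquad∎$$

*Proof of Theorem 1.2.* Suppose $A$ runs in polynomial time and has asymptotic ratio $\rho(d)\ge1$ with additive term $2^{d^{c_0}}$, where $c_0$ is an integer. Given $G$ and $\ell$, construct $H$ and apply Theorem 1.1 with $\epsilon=1/2$. By Section 3.2, for a large absolute constant $C$, the dimension defined by

$$\log d=\big\lceil C\,\ell\,\log^2\ell\,\log(n\ell)\big\rceil$$

is at least $d_0$. Take $B=m+2^{d^{c_0}}$. The multiplicities have $d^{O(1)}$ bits, so building $I$ and running $A$ takes time $d^{O(1)}$.

For a yes-instance, Lemma 3.3 gives

$$A(I)\ \le\ \rho(d)\big(\tfrac32\,6^\ell B+m\big)+2^{d^{c_0}}\ \le\ 2\rho(d)\,6^\ell B.$$

For a no-instance, Lemma 3.4 gives $A(I)\ge\mathrm{OPT}(I)\ge2^{\gamma\ell-2}6^\ell B$. So $A$ distinguishes the two cases whenever

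$$\rho(d)<2^{\gamma\ell-3}.\tag{3}$$

It remains to choose $\ell$.

(i) For constant $\rho$, a constant $\ell$ satisfies (3), and then $d=n^{O(1)}$. Hence $P=NP$.

(ii) Take $\ell=\lceil(\log n)^{2/\epsilon}\rceil$. Then $\log d=\ell^{1+\epsilon/2+o(1)}$, so $(\log d)^{1-\epsilon}=o(\ell)$ and (3) holds for large $n$. The total time is $2^{\mathrm{polylog}\,n}$.

(iii) Reduce a 3SAT formula on $\nu$ variables to a graph $G$ with $n=\nu^{O(1)}$, and take $\ell=\lceil\sqrt\nu\,\rceil$. Then $\log d=\Theta(\ell\log^3\ell)$, that is, $\ell=\Theta(\log d/(\log\log d)^3)$, with absolute implied constants. So (3) holds for $\rho(d)=d^{c/(\log\log d)^3}$ when $c$ is a small absolute constant and $\nu$ is large. This decides 3SAT in time $2^{o(\nu)}$, contradicting ETH. ∎

## 4 Concluding Remarks and Related Problems

The same construction applies to the hypercube knapsack problem, in which cubes have profits and a single bin is to be filled as profitably as possible. For fixed $d$ and explicit lists this problem has a PTAS, due to Jansen, Khan, Lira and Sreenivas [15]. Take $B=1$ and give each $v$-cube profit $k_v^{-d}$. By Lemma 2.3, and by Lemma 2.5 with $\lambda_v=1/\alpha(H)$, the best profit lies between $(1-\epsilon/2)\alpha(H)$ and $(1+\epsilon)\alpha(H)$. By Lemmas 3.3 and 3.4, $\alpha(H)$ is at least $m/6^\ell$ for a yes-instance and at most $2^{1-\gamma\ell}m/6^\ell$ for a no-instance. Hence, with $d$ in the input and binary multiplicities, the three factors of Theorem 1.2 are also excluded as approximation ratios for knapsack, under the same assumptions.

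It remains open whether high-multiplicity cube packing is hard to approximate within $d^{\Omega(1)}$. Our instances cannot show this. The graph $H$ is a union of cliques, one for each integer $q>4g$, consisting of the vertices $v$ with $q\mid k_v$. By the divisor bound, each vertex lies in at most $d^{O(1/\log\log d)}$ of these cliques. Greedy coloring then shows that the largest of them approximates $\chi_f(H)$ within that factor. So for instances of this type, Theorem 1.2(iii) is optimal up to the power of $\log\log d$.

A second open question concerns lists written out cube by cube, where only $d<\log n$ matters for a list of $n$ cubes. For fixed $\epsilon$, can the guarantee of [4] be achieved in time polynomial in $n$, with the same polynomial for all $d$?
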